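# One-Bit Quantization Removes the Hard Phase of Generalized Expectation Consistent Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask for which quantizers and sensing matrices the generalized expectation consistent signal recovery (GEC-SR) algorithm attains the minimum mean square error (MMSE) at *every* sparsity level and measurement ratio. For a complex Bernoulli-Gaussian signal, a random row-orthogonal matrix, and small noise, we prove that this holds if and only if the uniform quantizer has one bit. The one-bit result holds at every noise level and for all bi-unitarily invariant compressive matrices with condition number at most $K_*\approx2.663$. This constant is sharp. For Gaussian and orthogonal matrices, it extends to all complex Gaussian scale mixture priors and all real unimodal priors. In the sparse limit, about $0.981\,N\rho\log(1/\rho)$ noiseless complex one-bit measurements are necessary for vanishing error and are sufficient for the GEC-SR.

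## I. Introduction

Bayesian compressed sensing has a *hard phase*. With linear measurements and small noise, there is a range of measurement ratios in which message passing stops at an error much larger than the MMSE [1]. The cause is a second stable fixed point of the state evolution (SE).

He, Wen, and Jin [2] proposed the GEC-SR for complex sparse signals, $B$-bit quantizers, and general sensing matrices. It is closely related to generalized vector approximate message passing [3]. They inferred its optimality from the agreement of its SE with the replica equations. That agreement does not exclude several fixed points, so it leaves open whether their model has a hard phase.

For real i.i.d. Gaussian matrices, Barbier et al. [4] proved the replica formula, which reduces optimality to a scalar condition to be checked at each parameter value. Xu et al. [5] solved the real one-bit equations numerically at several sparsity levels and found that message passing matched them. For invariant matrices, Li et al. [6] obtained the MMSE of linear models with a narrow spectrum, and Zhang et al. [7] matched SE fixed points with the conjectured MMSE of nonlinear models. Ma et al. [8] showed that less spread spectra improve expectation propagation under one-bit measurements. To our knowledge, no earlier result excludes a hard phase for one-bit sparse recovery over the whole parameter range.

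In this paper, we prove such a result and show that it is sharp in both the number of bits and the condition number. The main step is to bound how fast the scalar MMSE of a sparse prior can decay. The sign quantizer turns out to feed improvements back too weakly to create a second fixed point. We pass from the SE to the true MMSE by area arguments of the type used in [9], [10].

*Notations*—We work over $\mathbb C$ ($d=2$) unless the real case ($d=1$) is specified. $\mathcal N(0,v)$ is the Gaussian law over that field, circular when $d=2$. The standard real Gaussian density and distribution function are $\phi$ and $\Phi$. Logarithms are natural. We define

$$\psi=\frac{\phi^2}{\Phi(1-\Phi)},\qquad c=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\psi\approx0.7206,\qquad m_0(u)=1-(1+u)e^{-u}.$$

## II. Problem Description

### A. Observation Model

The signal $\mathbf x$ has $N$ i.i.d. entries of mean zero and variance one. The main prior is the complex Bernoulli-Gaussian (BG) law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1/\rho)$. We also consider two wider classes.

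- A *complex Gaussian scale mixture* is the law of $\sqrt S\,\xi$, where $S\ge0$ is independent of $\xi\sim\mathcal N(0,1)$.
- A *real unimodal* law has a density that is nonincreasing on either side of a mode, and possibly an atom at the mode.

Let $\mathbf z=\mathbf{Ax}$, where $\mathbf A=\mathbf{U\Sigma V}^H$ is $M\times N$ and $M/N\to\alpha\in(0,\infty)$. The three factors are independent, and $\mathbf U,\mathbf V$ are Haar distributed. The spectral law of $\mathbf{AA}^H$ converges in probability to the law of a variable $\lambda$ with $\mathsf E\lambda=1$. The norm of $\mathbf A$ is below a constant with probability tending to one, and we condition on this event.

The *standard ensembles* are the Gaussian one (entries of variance $1/N$), the row-orthogonal one ($\mathbf{AA}^H=\mathbf I$), and the column-orthogonal one ($\mathbf A^H\mathbf A=\alpha\mathbf I$). For $M\le N$, the *condition number* is the ratio of the largest to the smallest of the $M$ singular values.

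### B. Quantized Measurements

We observe $\tilde{\mathbf y}=Q(\mathbf z+\mathbf w)$, where $\mathbf w$ has independent $\mathcal N(0,\sigma^2)$ entries and $\sigma\ge0$. As in [2], $Q$ acts separately on real and imaginary parts, and its thresholds are $l\Delta$ for integers $|l|<2^{B-1}$, with $\Delta=2^{1-B}$. For $B=1$, it records signs.

## III. Optimality of the GEC-SR

The GEC-SR visits three modules in the order A, C, B, C.

- Module A estimates $\mathbf z$ by the posterior mean $\hat{\mathbf z}_1$, given $\tilde{\mathbf y}$ and a Gaussian message $(\mathbf r_{1z},v)$.
- Module B estimates $\mathbf x$ by the posterior mean $\hat{\mathbf x}_1$, given the prior and a message $(\mathbf r_{1x},1/\eta)$.
- Module C receives $(\mathbf r_{2x},v_x)$ from B and $(\mathbf r_{2z},v_z)$ from A. With $\tau=v_x/v_z$, its estimates are $\hat{\mathbf x}_2=(\mathbf I+\tau\mathbf A^H\mathbf A)^{-1}(\mathbf r_{2x}+\tau\mathbf A^H\mathbf r_{2z})$ and $\mathbf A\hat{\mathbf x}_2$.

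Each outgoing message is the Gaussian with the computed mean and average posterior variance, divided by the incoming message for the same variable. The initial values are $\mathbf r_{1z}=\mathbf 0$, $\mathbf r_{2x}=\mathbf 0$, and $v=v_x=1$.

With $k$ counting iterations, let

$$\mathrm{MSE}_*=\lim_{k\to\infty}\operatorname*{p-lim}_{N\to\infty}\frac{\|\mathbf x-\hat{\mathbf x}_1^k\|^2}N,\qquad \mathrm{MMSE}_N=\frac{\mathsf E\|\mathbf x-\mathsf E[\mathbf x|\tilde{\mathbf y},\mathbf A]\|^2}N .$$

Projecting an estimate onto the ball of radius $2\sqrt N$ makes its normalized squared error uniformly integrable. We use this without further mention. In particular, $\limsup\mathrm{MMSE}_N\le\mathrm{MSE}_*$. We call the GEC-SR *optimal* if $\mathrm{MMSE}_N\to\mathrm{MSE}_*$, and *suboptimal* otherwise.

Define $K_*>1$ and $\kappa_*$ by

$$\frac{(K_*-K_*^{-1})^2}4=\frac{2\sqrt2}{3c},\qquad \kappa_*=\frac1{\sqrt2\,c}.\tag{1}$$

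Numerically, $K_*\approx2.663$ and $\kappa_*\approx0.981$.

**Proposition 1.** *Let $B=1$ and $\sigma\ge0$. The SE has exactly one fixed point, and the GEC-SR is optimal, in each of the following cases:*

*(a) the prior is BG with any $\rho\in(0,1]$, $M\le N$, and the condition number is at most $K_*$;*

*(b) the prior is a complex Gaussian scale mixture, and the ensemble is standard;*

*(c) the model is real, the prior is unimodal, and the ensemble is standard.*

**Proposition 2.** *Let the prior be BG.*

*(a) Let $B\ge2$ and $\sigma^2\le10^{-4}$, and let $\mathbf A$ be row-orthogonal or Gaussian. For every sufficiently small $\rho$, the GEC-SR is suboptimal on a set of $\alpha$ of positive measure.*

*(b) Let $B=1$, $\sigma=0$, and $K>K_*$. For every sufficiently small $\rho$, the GEC-SR is suboptimal for some ensemble with $\alpha<1$ and condition number at most $K$.*

**Proposition 3.** *Let the prior be BG, $B=1$, $\sigma=0$, and $\alpha=\kappa\rho\log(1/\rho)$. Let $\mathbf A$ be row-orthogonal or Gaussian. Then $\lim_{\rho\to0}\lim_N\mathrm{MMSE}_N$ is zero for $\kappa\ge\kappa_*$. For $\kappa<\kappa_*$, it equals $m_0(u)>0$, where $u$ is the unique solution of $h(u)=\kappa$ and $h$ is defined in (17).*

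Sparse limits of the SE were studied in [11], [12]. For real one-bit measurements, the numerical evaluation in [12] found a positive limiting error at every $\kappa$, in contrast to the finite threshold above.

## IV. State Evolution

### A. Scalar Functions

*Prior.* Let $m(\eta)$ be the MMSE of $x$ given $x+\mathcal N(0,1/\eta)$. Let $I_x(\eta)$ be $2/d$ times the mutual information of this channel. We use the standard facts [13]

$$I_x'=m,\qquad -m'\ge m^2,\qquad m\le\frac1{1+\eta},\qquad \inf_{\eta\ge1}\eta\,m(\eta)>0.\tag{2}$$

The last one follows from $m\ge\mathsf E[S/(1+\eta S)]$ for scale mixtures. For unimodal laws, $\eta m(\eta)$ tends to the weight of the continuous part [14].

*Quantizer.* For $0<v\le1$, consider the channel

$$r\sim\mathcal N(0,1-v),\qquad z=r+\mathcal N(0,v),\qquad \tilde y=Q(z+w),\tag{3}$$

with transition law $p_v(\tilde y|r)$. Write the MMSE of $z$ given $(r,\tilde y)$ as $v(1-g(v))$, and put $I_z(v)=\frac2dI(z;\tilde y|r)$. The complex channel consists of two real ones with thresholds multiplied by $\sqrt2$, so we compute in the real case.

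Let $\varsigma=v+\sigma^2$, $\zeta=(z+w-r)/\sqrt\varsigma$, and $D=1-\mathrm{Var}(\zeta|r,\tilde y)$. Given $(r,\tilde y)$, $\zeta$ is a standard Gaussian restricted to an interval, so $0<D<1$. We have

$$I_z'=\frac gv=\frac{\mathsf ED}{\varsigma},\qquad -\Big(\frac gv\Big)'=\frac{\mathsf ED^2}{\varsigma^2}.\tag{4}$$

Indeed, $\partial_r\log p_v=\mathsf E[\zeta|r,\tilde y]/\sqrt\varsigma$ and $\partial_r^2\log p_v=-D/\varsigma$. Viewing $r$ as a Brownian motion at time $1-v$ makes $p_v$ and $\partial_rp_v$ martingales. Itô's formula for $p_v\log p_v$ and $(\partial_rp_v)^2/p_v$ then gives (4). It follows that

$$\gamma(v):=\frac{vg'(v)}{g(v)}=1-\frac v\varsigma\,\frac{\mathsf ED^2}{\mathsf ED}>0.\tag{5}$$

By dominated convergence, $g(0+)=I_z(0+)=0$.

*Matrix.* Put $p=\tau\lambda/(1+\tau\lambda)$ and $\theta=\Theta(\tau)=\mathsf Ep$. Then $\theta$ increases from $0$ to $\theta_{\max}=\mathsf P(\lambda>0)\le1/\alpha$. Define

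$$R(\theta)=\frac{\tau(1-\theta)}\theta,\qquad \chi(\theta)=\frac{\theta R'(\theta)}{R(\theta)}=\frac{\mathrm{Var}\,p}{(1-\theta)\,\mathsf Ep(1-p)}\ge0.\tag{6}$$

Thus $R(\theta)$ is the S-transform of $\lambda$ at $-\theta$, and $R(\theta)=1+\theta\,\mathrm{Var}\,\lambda+O(\theta^2)$. The Gaussian, row-orthogonal, and column-orthogonal ensembles have

$$R(\theta)=\frac{1-q\theta}{1-\alpha\theta},\qquad q=0,\ \alpha,\ 1,\text{ respectively}.\tag{7}$$

Suppose the condition number is at most $K$, and put $C=\mathsf Ep(1-p)\le\theta(1-\theta)$. The ratio $p/(1-p)$ varies by a factor of at most $K^2$. Cassels' reverse Cauchy-Schwarz inequality therefore gives $\mathsf Ep^2\,\mathsf E(1-p)^2\le\frac14(K+K^{-1})^2C^2$. Since $\mathrm{Var}\,p=\mathsf Ep^2\,\mathsf E(1-p)^2-C^2$, we obtain

$$\chi(\theta)\le\tfrac14(K-K^{-1})^2\,\theta.\tag{8}$$

### B. SE Equations

The proofs use two auxiliary parameters. Module A sees only the first $\lfloor\epsilon M\rfloor$ outputs, and module B also sees $\mathbf b_t=\sqrt t\,\mathbf x+\mathcal N(\mathbf 0,\mathbf I)$. The original problem is $(\epsilon,t)=(1,0)$. Starting from $v=v_x=1$, the SE repeats

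$$\begin{aligned}
v_z&\leftarrow\frac v{\epsilon g(v)}-v,&\qquad \eta&\leftarrow\frac{\alpha\Theta(v_x/v_z)}{v_x\,(1-\alpha\Theta(v_x/v_z))},\\
v_x&\leftarrow\Big(\frac1{m(\eta+t)}-\eta\Big)^{-1},& v&\leftarrow\frac{v_z\,\Theta(v_x/v_z)}{1-\Theta(v_x/v_z)},
\end{aligned}\tag{9}$$

in the order $v_z,\eta,v_x,v$.

**Lemma 1.** *At each fixed iteration, the following limits hold in probability. The variances of the algorithm converge to those in (9). The empirical law of the entries of $(\mathbf x,\mathbf b_t,\mathbf r_{1x})$ converges, with second moments, to that of $(x,b_t,x+\mathcal N(0,1/\eta))$. Likewise, $(\mathbf r_{1z},\mathbf z,\tilde{\mathbf y})$ converges to (3), on both the observed and the unobserved indices. The errors per entry of $\hat{\mathbf x}_2$ and $\mathbf A\hat{\mathbf x}_2$ converge to $v_x(1-\alpha\Theta)$ and $v_z\Theta$.*

Results of this form are known [7], [15], [16]. The Appendix proves the version needed here.

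### C. Fixed Points

For $\eta>0$, put $s=\eta\,m(\eta+t)<1$ and $v_x=m(\eta+t)/(1-s)$. By (2), $v_x$ is nonincreasing in $\eta$ and at most $m(t)$. Define $v$, $\theta$, and $\mathcal A$ as functions of $\eta$ by

$$\theta=\epsilon g(v),\qquad vR(\theta)=v_x,\qquad \mathcal A(\eta)=s/\theta.\tag{10}$$

The function $vR(\epsilon g(v))$ increases strictly from $0$. It reaches $1$ at some $v\le1$, because $R\ge1$ and $R$ diverges at $\theta_{\max}$ when $\theta_{\max}<1$. Hence (10) is well defined, and $v$ is nonincreasing in $\eta$.

**Lemma 2.** *The fixed points of (9) correspond to the solutions of $\mathcal A(\eta)=\alpha$. A solution exists, and the SE converges to the smallest one, $\eta_*$. With $\beta=-\eta\,m'(\eta+t)/m(\eta+t)$, we have $\mathcal A'(\eta)>0$ whenever $\beta\le1$ or*

$$\frac1{\gamma(v)}+\chi(\theta)<\frac1{1-s}+\frac1{\beta-1}.\tag{11}$$

*Proof:* At a fixed point, the first and last updates give $\Theta(v_x/v_z)=\epsilon g(v)$ and $vR(\theta)=v_x$. The middle two give $s=\alpha\theta$. These steps are reversible.

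As $\eta\to0$, $\mathcal A\to0$. As $\eta\to\infty$, there are two possibilities. If $v_x\to0$, then $\theta\to0$ and $\mathcal A\to\infty$ by (2). Otherwise $s\to1$ and $\theta$ has a limit below $\theta_{\max}$, so $\lim\mathcal A>\alpha$. Thus a solution exists.

By (4), the update of $v_z$ is nondecreasing in $v$. The update of $v$ equals both $v_z\Theta/(1-\Theta)$ and $v_x/R(\Theta)$, so it is nondecreasing in $v_x$ and in $v_z$. The same is true of $1/\eta$, by (6) applied to the spectrum of $\mathbf A^H\mathbf A$. One iteration is therefore a monotone map of $(v,v_x)\in(0,1]^2$ into that set. Its orbit from $(1,1)$ decreases and dominates every fixed point, which proves convergence to $\eta_*$.

Finally, differentiating (10) gives

$$\frac{d\log\mathcal A}{d\log\eta}=1-\beta+\frac{\beta-s}{(1-s)(1/\gamma+\chi)}.$$

By (2), $\beta\ge s$, so this is positive for $\beta\le1$. For $\beta>1$, positivity is equivalent to (11). ∎

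## V. One-Bit Measurements

In this section, we prove Proposition 1.

### A. Decay of the Scalar MMSE

Define

$$\beta_0(u)=\frac{u\,m_0'(u)}{m_0(u)}=\frac{u^2}{e^u-1-u},\qquad f(m)=\frac{2\sqrt2}3\sqrt m+\frac79m .$$

**Lemma 3.** *Let $m=m(\eta)$. The ratio $-\eta m'/m$ is at most*

*(a) $\beta_0(u)$, where $m_0(u)=m$, for the BG prior;*

*(b) $2-m$, for a complex Gaussian scale mixture;*

*(c) $3/2$, for a real unimodal prior.*

*Proof:* (a) Let $r$ be the observation, $\omega=\rho/(\rho+\eta)$, and $T=\eta\omega|r|^2$. The posterior probability $P$ of $x\ne0$ satisfies

$$\log\frac P{1-P}=\log\frac{\rho\omega}{1-\rho}+\frac\eta\rho T,\tag{12}$$

with $P=1$ if $\rho=1$. The posterior mean is $(1-\omega)Pr$. Given $x\neq0$, $T$ is a unit exponential variable, and the expectations below refer to this law. Then

$$1-m=(1-\omega)\,\mathsf E[PT].\tag{13}$$

We have $\eta\partial_\eta\omega=-\omega(1-\omega)$, so (12) gives $\eta\partial_\eta P\le T\partial_TP$. Integration by parts gives $\mathsf E[T^2\partial_TP]=\mathsf E[PT(T-2)]$. Hence

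$$-\eta m'\le(1-\omega)\,\mathsf E[PT(T-2+\omega)].$$

Add $2-u$ times (13), and note that $u\ge m_0(u)=m\ge\omega$. This yields

$$\begin{aligned}
-\eta m'+(2-u)(1-m)&\le(1-\omega)\,\mathsf E[T(T+\omega-u)_+]\\
&=(1-\omega)(2+u-\omega)e^{\omega-u}\le(2+u)e^{-u}.
\end{aligned}$$

Substituting $1-m=(1+u)e^{-u}$ gives $-\eta m'\le u^2e^{-u}=\beta_0(u)\,m$.

(b) Take the optimal estimator of $\sqrt\eta\,x$ in unit noise, and apply it to the input $\sqrt{\eta/a}\,x$, where $a>1$. The law of $\xi/\sqrt a$ has density $ae^{-(a-1)|\xi|^2}$ with respect to that of $\xi$. If $\hat x$ is the posterior mean at $\eta$, then

$$a^{-2}m(\eta/a)\le\mathsf E\big[e^{-(a-1)|\xi|^2}|x-\hat x|^2\big],$$

with equality at $a=1$. Comparing right derivatives gives $2m+\eta m'\ge\mathsf E[|\xi|^2|x-\hat x|^2]$. Since $m=\mathsf E[\sqrt S\,\bar\xi\,(x-\hat x)]$ and $\mathsf ES=1$, the Cauchy-Schwarz inequality bounds this expectation below by $m^2$.

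(c) Translate the mode to zero. For $a>1$, the law of $x/\sqrt a$ is at most $\sqrt a$ times the law of $x$, as a measure. The same choice of estimator gives $m(\eta/a)\le a^{3/2}m(\eta)$. Differentiate at $a=1$. ∎

We will use part (a) together with the implication

$$\beta_0(u)>1\quad\Longrightarrow\quad m_0(u)<0.6\ \text{ and }\ \frac1{\beta_0(u)-1}\ge1+f(m_0(u)).\tag{14}$$

To see this, put $y=2/\beta_0-1\ge u/3+u^2/12$. If $\beta_0>1$, then $y<1$, so $u<2$ and $m_0(u)<0.6$. Moreover,

$$\frac1{\beta_0-1}=\frac{1+y}{1-y}\ge1+2y+2y^2\ge1+\frac23u+\frac7{18}u^2,$$

and $u^2\ge2m_0(u)$.

### B. The Sign Quantizer

**Lemma 4.** *Let $B=1$ and $\sigma\ge0$. Then $1/\gamma(v)<2+\frac79v$ and $g(v)\le c\sqrt v$. If $\sigma=0$, then $g(v)\ge\frac2\pi\sqrt v$, and $g(v)/\sqrt v\to c$ as $v\to0$. Also $2/\pi\le c\le3/4$.*

*Proof:* The probability that a standard planar Gaussian lies outside a centered square has the classical polar form

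$$4\Phi(y)(1-\Phi(y))=\frac4\pi\int_0^{\pi/4}e^{-y^2/(2\cos^2\varphi)}\,d\varphi .$$

This function is log-convex in $y^2$. Its logarithmic derivative in $y^2$ starts at $-2/\pi$ and stays below $-1/2$. Therefore $\psi_b(y)=\psi(y)e^{by^2/2}$ is nonincreasing in $|y|$ for $b=2-4/\pi$, and nondecreasing for $b=1$. Since $\psi(0)=2/\pi$, integration gives the bounds on $c$.

Let $Z$ be a standard real Gaussian and $\varsigma_b=\sigma^2+b+(1-b)v$. By (4) and a change of Gaussian measure,

$$g(v)=\frac v\varsigma\,\mathsf E\,\psi\Big(\sqrt{\tfrac{1-v}\varsigma}\,Z\Big)=\frac v{\sqrt{\varsigma\varsigma_b}}\,\mathsf E\,\psi_b\Big(\sqrt{\tfrac{1-v}{\varsigma_b}}\,Z\Big).$$

Taking $b=1$ proves the claims on $g$, because $\mathsf E\psi_1(Z)=c$. For $b=2-4/\pi$, the last expectation is nondecreasing in $v$. Thus

$$\gamma\ge1-\frac v{2\varsigma}-\frac{(1-b)v}{2\varsigma_b}\ge\frac b{2(b+(1-b)v)}.$$

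Hence $1/\gamma\le2+\frac{4-\pi}{\pi-2}v<2+\frac79v$. ∎

### C. Uniqueness of the Fixed Point

Fix any $\epsilon\in(0,1]$ and $t\ge0$, and consider a solution of $\mathcal A(\eta)=\alpha$ with $\beta>1$. Write $m=m(\eta+t)$. Since $\eta\le\eta+t$, the bounds of Lemma 3 apply to $\beta$. We verify (11) in each case.

*Case (a).* By (1), (8), and $\theta\le c\sqrt v$, we have $\chi\le\frac{2\sqrt2}3\sqrt v$. Also $v\le v_x=m/(1-s)$. The function $f$ is increasing and concave, and $mf'(m)<1$ for $m<0.6$. Using (14), we obtain

$$\frac1\gamma+\chi<2+f\Big(\frac m{1-s}\Big)\le2+f(m)+\frac s{1-s}\le\frac1{1-s}+\frac1{\beta-1}.$$

*Case (b).* By (7) and $s=\alpha\theta$, we have $\chi\le\frac s{1-s}-q\theta$ and $m=v(1-q\theta)\ge v-q\theta$. Therefore

$$\frac1\gamma+\chi<2+m+\frac s{1-s}\le\frac1{1-s}+\frac1{1-m}\le\frac1{1-s}+\frac1{\beta-1}.$$

*Case (c).* Here $1/\gamma<3$, $\chi\le\frac s{1-s}$, and $\frac1{\beta-1}\ge2$, which gives (11).

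Thus $\mathcal A'>0$ at every solution, so the solution is unique. By the implicit function theorem, it is continuously differentiable in $(\epsilon,t)$.

### D. From the SE to the MMSE

Let $\mathcal I_N=\frac2{dN}I(\mathbf x;\tilde{\mathbf y}|\mathbf A)$. We bound $\mathcal I_N$ from above by varying $\epsilon$ and from below by varying $t$.

*Two equal areas.* At the unique fixed point, define

$$\mathcal F(\epsilon,t)=I_x(\eta+t)-I_x(t)+\alpha\epsilon I_z(v)-\alpha\int_0^\theta\Big(\frac1{1-\alpha a}-\chi(a)\Big)da .$$

There $\eta v=\alpha\theta/((1-\alpha\theta)R(\theta))$, so the last term has differential $-\alpha\theta\,d\log(\eta v)$. This cancels $m(\eta+t)\,d\eta+\alpha\epsilon I_z'(v)\,dv$, leaving

$$d\mathcal F=\alpha I_z(v)\,d\epsilon+\big(m(\eta+t)-m(t)\big)\,dt .$$

As $\epsilon\to0$ with $t=0$, both $\theta$ and $\eta$ vanish by (2), so $\mathcal F\to0$. As $t\to\infty$, we have $v\le m(t)\to0$ and $\theta\to0$. Then $\eta\,m(\eta+t)=\alpha\theta$ and (2) force $\eta/t\to0$, so again $\mathcal F\to0$.

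Write $v_*(\epsilon)$ for the SE limit of $v$ at $(\epsilon,0)$, and $m_*(t)=m(\eta_*+t)$ at $(1,t)$. We have shown that

$$\mathcal F(1,0)=\alpha\int_0^1I_z(v_*(\epsilon))\,d\epsilon=\int_0^\infty\big(m(t)-m_*(t)\big)\,dt.\tag{15}$$

*Upper bound.* Let $H_i=H(\tilde y_{i+1}|\tilde y_1,\dots,\tilde y_i,\mathbf A)$. The chain rule and Lemma 1 give

$$\mathcal I_N=\frac{2\alpha}d\int_0^1\big(H_{\lfloor\epsilon M\rfloor}-H(\tilde y|z)\big)\,d\epsilon+o(1).\tag{16}$$

The rows are exchangeable, so $H_i$ is also the conditional entropy of any $\tilde y_l$ with $l>i$. Run the GEC-SR on the first $i=\lfloor\epsilon M\rfloor$ outputs. Predict $\tilde y_l$ by $p_v(\cdot|r_{1z,l})$, mixed with a small weight of the uniform law.

The logarithmic loss of this prediction is bounded, and its mean over $l>i$ is at least $H_i$. Apply Lemma 1, let $k\to\infty$, and let the weight vanish. This gives $\limsup H_i\le H(\tilde y|r)$, evaluated at $v_*(\epsilon)$. By (15), (16), and the reverse Fatou lemma, $\limsup\mathcal I_N\le\mathcal F(1,0)$.

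*Lower bound.* Let $E_N(t)\le m(t)$ be the MMSE per entry given $(\tilde{\mathbf y},\mathbf A,\mathbf b_t)$. By data processing,

$$I(\mathbf x;\tilde{\mathbf y}|\mathbf A)\ge I(\mathbf b_t;\tilde{\mathbf y}|\mathbf A)=I(\mathbf x;\mathbf b_t)-I(\mathbf x;\mathbf b_t|\tilde{\mathbf y},\mathbf A).$$

The I-MMSE relation [13] gives $\mathcal I_N\ge\int_0^\infty(m-E_N)\,dt$. By Lemma 1, $\limsup E_N(t)\le m_*(t)$. For $a>0$, Fatou's lemma on $[a,\infty)$, the upper bound, and (15) now yield

$$\limsup_N\int_0^a(m-E_N)\,dt\le\int_0^a(m-m_*)\,dt .$$

Since $E_N$ is nonincreasing, $\liminf E_N(0)\ge\frac1a\int_0^am_*\,dt$. Letting $a\to0$ gives $\liminf\mathrm{MMSE}_N\ge m_*(0)=\mathrm{MSE}_*$. This proves Proposition 1. ∎

## VI. Sparse Limit and Sharpness

In this section, the prior is BG, $t=0$, $L=\log(1/\rho)$, and $\alpha=\kappa\rho L$. At $\eta=\rho L/u$, the log-odds (12) equal $L(T/u-1)+o(L)$. By (13), both $m(\eta)$ and $v_x$ tend to $m_0(u)$ as $\rho\to0$. Define

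$$h(u)=\frac{m_0(u)}{u\,g(m_0(u))},\qquad\text{so that}\qquad \frac{d\log h}{d\log u}=\beta_0(u)\big(1-\gamma(m_0(u))\big)-1.\tag{17}$$

For the Gaussian ensemble, $R\to1$ uniformly as $\rho\to0$, so the limits below coincide with those of the row-orthogonal ensemble.

### A. Proof of Proposition 3

By (10), $\mathcal A(\rho L/u)/(\rho L)\to h(u)$. Lemma 4 and (14) show that the derivative in (17) is negative. Also $h(0+)=\kappa_*$ and $h(\infty)=0$.

By Section V-C, $\mathcal A-\alpha$ changes sign only once. Hence, for small $\rho$, we have $\eta_*<\rho L/u$ if $h(u)>\kappa$, and $\eta_*>\rho L/u$ if $h(u)<\kappa$. This identifies the limit of $m(\eta_*)$, and Proposition 1 completes the proof. ∎

### B. A Test for Suboptimality

We show that optimality would force the measurements to carry more information than a sparse signal can supply. The next lemma does not assume a unique fixed point. Its use of second differences of the entropy follows Reeves and Pfister [10].

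**Lemma 5.** *If the GEC-SR with parameter $\epsilon$ is optimal for almost every $\epsilon\in(0,1)$, then $\limsup\mathcal I_N\ge\alpha\int_0^1I_z(v_*(\epsilon))\,d\epsilon$.*

*Proof:* By exchangeability, $H_i-H_{i+1}=I(\tilde y_{i+1};\tilde y_{i+2}|\tilde y_1,\dots,\tilde y_i,\mathbf A)$. These nonnegative terms have a bounded sum. Along a subsequence of $N$, they therefore vanish at $i=\lfloor\epsilon M\rfloor$ for almost every $\epsilon$. Fix such an $\epsilon$ at which optimality holds, and put $v=v_*(\epsilon)$ and $n=M-i$.

By invariance, the last $n$ rows of $\mathbf A$ can be written as $\mathbf{WA}'$, where $\mathbf W$ is Haar and independent of everything else. Let $\mathcal D$ consist of $\mathbf A'$ and the first $i$ rows and outputs. Put $\bar{\mathbf x}=\mathsf E[\mathbf x|\mathcal D]$, $\mathbf u=\mathbf A'\mathbf x$, and $\bar{\mathbf u}=\mathbf A'\bar{\mathbf x}$.

*Step 1: norms.* Take $N\to\infty$ and then $k\to\infty$. The error of $\hat{\mathbf x}_2$ tends to $m(\eta_*)$, which is the limiting MMSE. By orthogonality, $\|\hat{\mathbf x}_2-\bar{\mathbf x}\|^2/N\to0$. Hence the posterior mean $\mathbf A\bar{\mathbf x}$ has limiting error $v_z\theta=v(1-\theta)$.

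The estimate $\hat{\mathbf z}_1$ has the same limiting error, so $\|\hat{\mathbf z}_1-\mathbf A\bar{\mathbf x}\|^2/M\to0$. On unobserved indices, $\hat{\mathbf z}_1=\mathbf r_{1z}$. Lemma 1 thus gives $\|\bar{\mathbf u}\|^2/n\to1-v$ and $\|\mathbf u\|^2/n\to1$ in probability.

*Step 2: covariance.* Generate the first two rows of $\mathbf W$ by orthonormalizing independent vectors $\mathbf a,\mathbf a'\sim\mathcal N(\mathbf 0,\mathbf I/n)$. Replacing these rows by $\mathbf a^H,\mathbf a'^H$ changes the two outputs with probability $o(1)$.

Put $F(\mathbf a,\mathbf u)=\mathsf E_wQ(\mathbf a^H\mathbf u+w)$. By Pinsker's inequality, the posterior covariance of $F(\mathbf a,\mathbf u)$ and $F(\mathbf a',\mathbf u)$ tends to zero in mean square. Gaussian regression gives

$$\mathsf E_{\mathbf a}[n\,\mathbf aF(\mathbf a,\mathbf u)]=b(\|\mathbf u\|^2/n)\,\mathbf u,\qquad b(y)=\frac1y\,\mathsf E_{z\sim\mathcal N(0,y)}[\bar zQ(z+w)].$$

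Here $b$ is continuous and positive, and $yb(y)^2$ is bounded. Bessel's inequality for the orthonormal functions $n\bar a_ja'_l$ shows that $\|\mathrm{Cov}(b\,\mathbf u|\mathcal D)\|_F/n\to0$. Since $\mathsf E\|b\,\mathbf u-b(1)\mathbf u\|^2/n\to0$, we also have $\|\mathrm{Cov}(\mathbf u|\mathcal D)\|_F/n\to0$ in probability.

*Step 3: prediction.* Let $\mathbf u^1,\mathbf u^2$ be independent posterior draws. By Steps 1 and 2, the Gram matrix of $(\bar{\mathbf u},\mathbf u^1-\bar{\mathbf u},\mathbf u^2-\bar{\mathbf u})/\sqrt n$ tends to $\mathrm{diag}(1-v,v,v)$. Expanding the following square with these two draws gives

$$\mathsf E\big|\mathsf P(\tilde y_{i+1}=y\,|\,\mathcal D,\mathbf a)-p_v(y\,|\,\mathbf a^H\bar{\mathbf u})\big|^2\to0$$

for each output value $y$. Hence $H_i\to H(\tilde y|r)$, and (16) proves the lemma. ∎

On the other hand, $N\mathcal I_N\le H(\tilde{\mathbf y}|\mathbf A,\mathbf w)$. The support of $\mathbf x$ has entropy $N(\rho L+O(\rho))$. Given a support of size $j$, the output is determined by at most $2^{B+1}M$ half-spaces in $\mathbb R^{2j}$. It therefore takes at most $\sum_{l\le2j}\binom{2^{B+1}M}l$ values. For fixed $\kappa$ and $B$, it follows that

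$$\limsup_N\mathcal I_N\le\rho L+O(\rho\log L).\tag{18}$$

We now estimate the area in Lemma 5. Fix $\kappa\ge\kappa_*$ and a spectrum with condition number at most 3. Define

$$\tilde\theta(u)=\frac{m_0(u)}{\kappa u},\qquad\tilde v(u)=\frac{m_0(u)}{R(\tilde\theta(u))},\qquad\tilde\epsilon(u)=\frac{\tilde\theta(u)}{g(\tilde v(u))}.$$

Since $m_0(u)\le u/e$ and $\kappa_*>0.9$, we have $\tilde\theta<1/2$, and (8) gives $\chi(\tilde\theta)<1$. Thus $d\log\tilde v/d\log u=\beta_0(1-\chi)+\chi>0$. Because $\tilde\theta$ vanishes at both ends,

$$\kappa\int_0^\infty\tilde\epsilon\;dI_z(\tilde v)=\kappa\int_0^\infty\tilde\theta\;d\log\tilde v=\int_0^\infty e^{-u}du-\kappa\int_0^\infty\chi(\tilde\theta)\,d\tilde\theta(u)=1.\tag{19}$$

Suppose $\epsilon<\tilde\epsilon(u)$. At $\eta=\rho L/u$, the solution $(\theta,v)$ of (10) has a limit as $\rho\to0$. By monotonicity of $g$ and $R$, this limit satisfies $\theta<\tilde\theta(u)$ and $v\ge\tilde v(u)$. Therefore $\mathcal A(\eta)>\alpha$ for small $\rho$, so $\eta_*<\eta$ and $\liminf v_*(\epsilon)\ge\tilde v(u)$. Fatou's lemma and Fubini's theorem give

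$$\liminf_{\rho\to0}\frac\alpha{\rho L}\int_0^1I_z(v_*(\epsilon))\,d\epsilon\ \ge\ \mathcal S:=\kappa\int_0^\infty\min\Big\{1,\sup_{u'\ge u}\tilde\epsilon(u')\Big\}\,dI_z(\tilde v(u)).$$

If $\mathcal S>1$, then Lemma 5 and (18) force suboptimality on a set of $\epsilon$ of positive measure, for every small $\rho$.

This conclusion also applies to the original algorithm run on the first $\lfloor\epsilon M\rfloor$ rows. Those rows form a bi-unitarily invariant matrix with ratio $\epsilon\alpha$, and interlacing shows that its condition number is no larger. Compression by a free projection of trace $\epsilon$ replaces $R(\theta)$ by $R(\epsilon\theta)$ [17]. The submatrix therefore has the same fixed-point equation and the same $\eta_*$. Gaussian and row-orthogonal matrices remain in their ensembles. It remains to show that $\mathcal S>1$ in each part of Proposition 2.

### C. Two or More Bits

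Here $R=1$ and $\tilde\epsilon=h/\kappa$. By (19) and monotone convergence, $\mathcal S>1$ for large $\kappa$ provided that $h$ increases somewhere. We show that $h'(0.8)>0$.

At $u=0.8$, we have $v=m_0(u)>0.1912$ and $\beta_0(u)>3/2$. After rescaling to the real channel, the bounded cells have length at most $1/\sqrt2$ and cover $(-1/\sqrt2,1/\sqrt2]$. Their total probability exceeds $0.52$. In such a cell, $\zeta$ is confined to an interval of half-length $a$, where $a^2\le1/(8v)<0.654$.

Among intervals of a given length, the centered one maximizes the variance of a truncated standard Gaussian. This is the one-site Griffiths-Hurst-Sherman inequality [18]. Hence, in a bounded cell,

$$\frac1D\le\frac{2\Phi(a)-1}{2a\phi(a)}=\sum_{j\ge0}\frac{a^{2j}}{(2j+1)!!}<1.25 .$$

In the other cells, $D(D-\frac23)\ge-\frac19$. Therefore

$$\mathsf E\big[D(D-\tfrac23)\big]\ge0.52\cdot0.8\cdot\tfrac2{15}-\tfrac{0.48}9>0.002 .$$

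Since $v/\varsigma>0.999$, (5) gives $1-\gamma>0.999\,(\frac23+0.002)>\frac23$. By (17), $h'(0.8)>0$. This proves Proposition 2(a). ∎

### D. Larger Condition Numbers

Since $c\ge2/\pi$, we have $K_*<3$, so we may assume $K\le3$. Let $\lambda$ take two values with ratio $K^2$, with weight $1/(1+K^2)$ on the larger. Then

$$\mathrm{Var}\,\lambda=\tfrac14(K-K^{-1})^2>\frac{2\sqrt2}{3c}.\tag{20}$$

At $\kappa=\kappa_*$, Lemma 4 gives

$$\tilde\epsilon(u)^2\ge\frac{2m_0(u)}{u^2}R(\tilde\theta(u))=1+\Big(\frac{c\,\mathrm{Var}\,\lambda}{\sqrt2}-\frac23\Big)u+O(u^2).$$

Thus $\max\tilde\epsilon>1$ at $\kappa_*$. By Lemma 4, $\tilde\epsilon$ extends to a jointly continuous function of $\kappa$ and $u\in[0,\infty]$, with $\tilde\epsilon(0)=\kappa_*/\kappa$. It tends to zero uniformly as $\kappa\to\infty$.

Choose $\kappa>\kappa_*$ with $\max\tilde\epsilon=1$. The integrand of $\mathcal S$ is then at least $\tilde\epsilon(u)$ everywhere, and it is strictly larger near $u=0$. By (19), $\mathcal S>1$. This proves Proposition 2(b). ∎

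The argument uses only $K\le3$ and the inequality in (20), whose right side is about $1.308$. The test spectrum of [2], with singular values 1 and 3, has normalized variance $1.74$. Row submatrices of matrices with that spectrum therefore provide examples at small $\rho$ and $\alpha$.

## VII. Conclusion

We proved that one-bit sparse recovery with well-conditioned invariant matrices has no hard phase, and that the GEC-SR attains the MMSE throughout. A second bit, or a condition number above $K_*$, can restore the hard phase. The results take $N\to\infty$ before $k\to\infty$ and assume Haar singular vectors. The uniqueness statement also covers the partial DFT equations of [2], which coincide with the row-orthogonal ones, but we make no claim about the MMSE of the DFT matrix itself.

## Appendix: Proof of Lemma 1

We use the Haar conditioning method of [15], [16]. Convergence of vectors means convergence in probability of their joint empirical law, with second moments.

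*Regularity.* Such convergence is preserved by componentwise maps of linear growth that are continuous almost everywhere under the limit law, also when they depend on converging scalar parameters. Module A has this form, since its posterior mean is 1-Lipschitz in $r$ for each $\tilde y$.

For module B, let $r$ be the sufficient statistic of the two Gaussian observations. The likelihood decreases with $|x-r|$, so the posterior mean of $|x-r|^2$ is at most its prior mean $1+|r|^2$. Thus the posterior mean of $x$ grows at most linearly, and its variance at most quadratically.

*Conditioning step.* Suppose $\mathbf{VP}=\mathbf Q$ has been revealed, with a nonsingular limiting Gram matrix, and $\mathbf q$ is the next vector to be multiplied. Write $\mathbf q=\mathbf{Qc}+\mathbf q^\perp$, with $\mathbf q^\perp$ orthogonal to $\mathbf Q$. Conditionally, $\mathbf V^H\mathbf q$ is $\mathbf{Pc}$ plus a uniform vector of length $\|\mathbf q^\perp\|$ orthogonal to $\mathbf P$. In the limit, the second term is an independent Gaussian.

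If $\|\mathbf q^\perp\|=o(\sqrt N)$, we use $\mathbf{Pc}$ and reveal nothing, which changes later iterates by $o(\sqrt N)$. The same rule applies to $\mathbf V$, $\mathbf U$, and $\mathbf U^H$.

*Induction.* Let $e_{1x},e_{2x},e_{1z},e_{2z}$ be the limits of the message errors $\mathbf r-\mathbf x$ and $\mathbf r-\mathbf z$. Initially, $e_{2x}=-x$ and $e_{1z}=-z$. Let $a$ and $b$ be the limits of $\mathbf V^H\mathbf e_{2x}$ and $\mathbf U^H\mathbf e_{2z}$. We claim the following for all messages computed so far.

1. The $a$'s and the $b$'s form two centered Gaussian families, independent of each other and of $\lambda$.
2. The $e_{1x}$'s are jointly Gaussian and independent of $(x,b_t)$. The $e_{1z}$'s are jointly Gaussian and independent of $w$ and of the observation indicator.
3. Every $e_{2x}$ is orthogonal to every $e_{1x}$, and every $e_{2z}$ to every $e_{1z}$.
4. The variances are given by (9), and each $e_{1z}$ is orthogonal to its own $r_{1z}$.

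The conditioning step proves these claims for the initial messages, with $\mathbf U^H\mathbf e_{1z}\to\sqrt\lambda\,a^0$.

For module B, $e_{2x}=(\hat x_1-x-se_{1x})/(1-s)$. The identity $\mathsf E[\bar e_{1x}(\hat x_1-x)]=m(\eta+t)$ shows that $e_{2x}$ is orthogonal to the current $e_{1x}$. Gaussian regression extends this to the earlier ones. Also $\mathsf E|e_{2x}|^2=\mathsf E[-\bar xe_{2x}]=v_x$.

For module A, $e_{2z}=(\hat z_1-z-(1-\epsilon g)e_{1z})/(\epsilon g)$. It has variance $v_z$ and is orthogonal to $e_{1z}$ and $r_{1z}$. By regression, it is orthogonal to all earlier $e_{1z}$'s. The conditioning step then expresses the new $a$ or $b$ through its own family and an independent Gaussian, which preserves claim 1.

For module C, put $\theta=\Theta(\tau)$. The errors in singular-vector coordinates are

$$\mathbf V^H\mathbf e_{1x}\to\frac{(\alpha\theta-p)a+\tau\sqrt\lambda(1-p)b}{\alpha\theta},\qquad \mathbf U^H\mathbf e_{1z}\to\frac{\sqrt\lambda(1-p)a+(p-\theta)b}{1-\theta}.$$

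The mean of $p$ is $\alpha\theta$ over $N$ coordinates and $\theta$ over $M$ coordinates. Hence the first vector is orthogonal to all $a$'s and the second to all $b$'s. The conditioning step gives claims 2 and 3.

The two variances are $v_x(1-\alpha\theta)/(\alpha\theta)$ and $v_z\theta/(1-\theta)$, as in (9). Since $\mathsf E[\bar a^0a]=v_x$, we have $\mathsf E[\bar ze_{1z}]=-v$, which completes claim 4. Finally, the orthogonal decompositions $\hat x_2-x=(1-\alpha\theta)e_{2x}+\alpha\theta e_{1x}$ and $\hat z_2-z=\theta e_{2z}+(1-\theta)e_{1z}$, where $\hat{\mathbf z}_2=\mathbf A\hat{\mathbf x}_2$, give the stated errors of module C. ∎
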